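\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\m}{\bm m}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=(\roman*),itemsep=2pt,topsep=3pt}

\title{Multigrade Neural Network Approximation\\ with Minimal Width and Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
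In multigrade deep learning (MGDL), a network grows one layer at a time, and each new layer corrects the residual of the frozen layers below it. Zhang, Shen, and Xu proved that, for every $f\in C([0,1]^d)$, ReLU layers of width $5d+1$ can drive the residual to zero monotonically at every point and strictly in every $L^p$ norm, $p<\infty$. They gave no rate in the number of grades. We prove that width $d+2$ suffices for $d\ge2$, with strict decrease after the first $d$ grades, and that the uniform error of the same network after $k$ grades is at most $C\omega_f(\sqrt d\,k^{-2/d})$ for every $k$. Here $\omega_f$ is the modulus of continuity and $C$ is an absolute constant. Both the rate and the width are optimal. At width $d+1$, monotone convergence is still possible, but the sharp exponent falls from $2/d$ to $1/d$, and some targets force infinitely many grades to make no progress. At width $d$, convergence fails.
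\end{abstract}

\noindent\textbf{Keywords}: Multigrade Deep Learning, Monotone Residual Refinement, Minimal Width, Optimal Approximation Rate

\medskip
\noindent\textbf{MSC codes}: 41A25, 41A29, 41A46, 68T07.

\section{Introduction}

Most approximation theorems for deep networks fix an accuracy and then design a network for it. A higher accuracy calls for a new network, and the intermediate layers carry no guarantee. Multigrade deep learning (MGDL), proposed in \cite{Xu}, takes a different view. A single network is extended indefinitely, earlier layers are never changed, and every new layer adds a correction to the current approximation.

To be precise, let $X=[0,1]^d$ and let $\sigma$ be the ReLU function, applied coordinatewise. A \emph{multigrade scheme of width $w$} consists of affine maps $\A_1,\A_2,\ldots$ with output dimensions at most $w$, and scalar affine maps $\A_1^{\out},\A_2^{\out},\ldots$. Its features, corrections, approximants, and residuals for a target $f$ are
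\begin{equation}\label{eq:scheme}
F_k=(\sigma\circ\A_k)\circ\cdots\circ(\sigma\circ\A_1),\quad
h_k=\A_k^{\out}\circ F_k,\quad
\Phi_k=\sum_{\ell=1}^k h_\ell,\quad R_k=f-\Phi_k,
\end{equation}
with $R_0=f$. We call the scheme \emph{monotone} for $f$ if
\begin{equation}\label{eq:monotone}
|R_0(\x)|\ge|R_1(\x)|\ge|R_2(\x)|\ge\cdots
\quad\text{and}\quad R_k(\x)\to0
\qquad\text{for every }\x\in X.
\end{equation}
Zhang, Shen, and Xu \cite[Theorem~2.1]{ZSX} constructed a monotone scheme of width $5d+1$ for every continuous target. Their first correction is zero, and each later one strictly decreases the $L^p$ error, $1\le p<\infty$, unless the residual already vanishes. Their residuals contract along a subsequence of grades, but the gaps in that subsequence are not estimated.

Two questions follow. How fast can a monotone scheme converge, and how narrow can it be? The two demands compete. The best rates for deep ReLU networks come from long bit-extraction computations, which occupy several neurons and yield nothing useful until they end. A multigrade scheme must also retain its input for later grades. If it is to improve at every grade, it must offer an admissible correction throughout the computation.

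This paper answers both questions. Theorem~\ref{thm:main} attains the optimal rate $\omega_f(k^{-2/d})$, simultaneously for all $k$, with a monotone scheme of width $d+2$. Theorem~\ref{thm:sharp} shows that the last of these neurons cannot be removed: for monotone schemes of width $d+1$, the best exponent is exactly $1/d$ and strict decrease is impossible in general.

Section~\ref{sec:results} states the results and compares them with earlier work. Section~\ref{sec:main} deduces Theorem~\ref{thm:main} from a result about one block of grades, Theorem~\ref{thm:block}, which is proved in Section~\ref{sec:block}. Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp}, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{Residual refinement at minimal width}\label{sec:results}

The main theorems appear in Section~\ref{sec:statements}. Section~\ref{sec:why} explains the threshold between widths $d+1$ and $d+2$, and Section~\ref{sec:related} discusses the literature.

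\subsection{Optimal monotone refinement in MGDL}\label{sec:statements}

We write $\N=\{0,1,\ldots\}$, $g^\pm=\sigma(\pm g)$, and $\|\cdot\|_p$ for the norm of a function in $L^p(X)$. The modulus of continuity
\[
\omega_f(t)=\sup\{|f(\x)-f(\y)|:\x,\y\in X,\ \|\x-\y\|_2\le t\}
\]
satisfies $\omega_f(st)\le\lceil s\rceil\omega_f(t)$ for $s>0$. For $0<\alpha\le1$, let $\mathcal H^\alpha$ be the set of functions with $\|f\|_\infty\le1$ and $\omega_f(t)\le t^\alpha$ for all $t$. The symbols $C,C_0,C_1,C_2$ denote absolute constants; in particular, they do not depend on $d$.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $f\in C([0,1]^d)$. There is a multigrade scheme of width $d+2$ with the following properties.
\begin{enumerate}
\item \emph{Pointwise monotonicity:} the scheme is monotone for $f$.
\item \emph{Optimal rate:} $\|R_k\|_\infty\le C\,\omega_f\bigl(\sqrt d\,k^{-2/d}\bigr)$ for every $k\ge1$.
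\item \emph{Strict decrease:} for every $k\ge d$ and $p\in[1,\infty)$, either $R_k\equiv0$ or $\|R_{k+1}\|_p<\|R_k\|_p$.
\end{enumerate}
If the first layer alone is allowed $2d$ neurons, then \textup{(iii)} can be obtained for every $k\ge1$. For $d=1$, width $3$ suffices for \textup{(i)} and \textup{(ii)}, and width $4$ suffices for all three properties.
\end{theorem}

The last two sentences recover every conclusion of \cite[Theorem~2.1]{ZSX} in every dimension, with smaller width and with the rate (ii) added. The next theorem shows that Theorem~\ref{thm:main} is sharp.

\begin{theorem}\label{thm:sharp}
Let $d\ge1$ and $0<\alpha\le1$. There is $c=c(d,\alpha)>0$ such that the following hold.
\begin{enumerate}
\item No scheme of width $d$ converges pointwise to $f(\x)=\|\x\|_2^2$.
\item Every $f\in C(X)$ has a monotone scheme of width $d+1$ with $\|R_k\|_\infty\le C\,\omega_f(\sqrt d\,k^{-1/d})$ for all $k\ge1$.
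\item For each $k\ge1$, there is $f\in\mathcal H^\alpha$ for which every monotone scheme of width $d+1$ has $\|R_k\|_\infty\ge c\,k^{-\alpha/d}$.
\item There is a single $f\in\mathcal H^\alpha$ for which every monotone scheme of width $d+1$ has
\[
\|R_k\|_\infty\ge c\,\bigl(k\log^2(k+1)\bigr)^{-\alpha/d}\quad\text{for all }k\ge1,
\]
and $R_{k+1}\equiv R_k$ for infinitely many $k$.
\item For each width $w$ and each $k\ge1$, there is $f\in\mathcal H^\alpha$ for which every scheme of width $w$ has $\|R_k\|_\infty\ge c'k^{-2\alpha/d}$, where $c'=c'(d,\alpha,w)>0$.
\end{enumerate}
\end{theorem}

The substance of this theorem lies in (iii) and (iv). Part (i) adapts the familiar obstruction at width $d$ (compare \cite{HS}), and part (v) is the usual VC-dimension bound \cite{GJ,Y17}. Together, the two theorems determine the minimax order at every width for which convergence is possible.

\begin{corollary}\label{cor:minimax}
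Let $E_w(k)=\sup_{f\in\mathcal H^\alpha}\inf\|R_k\|_\infty$, where the infimum is over the monotone schemes of width $w$ for $f$. For all $d\ge1$, with constants independent of $k$,
\[
E_{d+1}(k)\asymp k^{-\alpha/d}
\qquad\text{and}\qquad
E_w(k)\asymp k^{-2\alpha/d}\quad\text{for each }w\ge d+2.
\]
\end{corollary}

These are statements about approximation, and we make no claim about training algorithms. The weights in Theorem~\ref{thm:main} are large and of high precision, as is usual for bit extraction. The lower bounds allow arbitrary real weights. Parts (iii) and (iv) of Theorem~\ref{thm:sharp} use all of \eqref{eq:monotone}, including the inequality $|R_1|\le|f|$ and the eventual convergence. They do not apply to unconstrained networks of width $d+1$.

\subsection{Understanding the width threshold}\label{sec:why}

Consider a target made of $N$ small bumps separated by zeros. A monotone scheme can never disturb a zero of the target, so every correction must vanish between the bumps. At width $d+1$, the features form a hypersurface. Whenever a correction is made, the part of this hypersurface belonging to the untouched bumps must lie in one hyperplane. The work done in bending it is therefore lost, and we show that $N$ bumps cost order $N$ grades.

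At width $d+2$, one neuron can hold a pattern of $\sqrt N$ ridges while another collects bumps cut from those ridges, one row at a time. Unwanted bumps need not be erased. A preliminary change of variables, also of cost $O(\sqrt N)$, places them outside the domain. The collecting neuron then provides an admissible correction at every grade.

\subsection{Related work}\label{sec:related}

\subsubsection*{Optimal rates for deep ReLU networks}
Yarotsky \cite{Y18} obtained the error $O(\omega_f(k^{-2/d}))$ with width $2d+10$ and depth $k$, using the bit extraction of Bartlett, Maiorov, and Meir \cite{BMM}. Sharp bounds in both width and depth are given in \cite{SYZ}, and Sobolev and Besov classes are treated by quantized multiscale expansions in \cite{Siegel}. These theorems concern the final output of a network of prescribed depth, and they do not order the residuals. From \cite{Y18} we borrow the simplicial hat functions, the quantization of nodal values, and the splitting of a grid into sparse sublattices. Our bit extraction is made invertible by Bennett's idea of recording a computation and then undoing it \cite{Bennett}. Its elementary maps are additive coupling layers in the sense of \cite{NICE}.

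\subsubsection*{Narrow networks}
Hanin and Sellke \cite{HS} proved that $d+1$ is the minimal ReLU width for uniform approximation of scalar functions. We use their device of carrying the input while updating one neuron by maxima and minima. Simulations of wide networks by narrow ones, including networks of width $d+2$, appear in \cite{VYS}. Hernandez and Zuazua \cite{HZ} obtain the $L^p$ rate $k^{-1/d}$ for $W^{1,p}$ targets at width $d+1$. They prove a nearly matching lower bound when the coefficients come from a set of polynomial size. Our lower bound at this width is topological and places no restriction on the coefficients.

\subsubsection*{Multigrade approximation}
The closest work is \cite{ZSX}, from which we take the problem and the strategy of exhausting $f^+$ and $f^-$ from below by localized functions. In \cite{ZSX2}, the same authors prove geometric layer-wise $L^p$ rates for networks of width $3dN+2d+4$, $N\ge2$, that use both sine and ReLU neurons. The errors there need not decrease from one layer to the next, and Theorem~\ref{thm:sharp}(v) excludes such rates for ReLU alone. That paper also observes that inputs with equal features must receive equal corrections later. This observation is the starting point of Lemma~\ref{lem:overlap}.

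\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Section~\ref{sec:main-strategy} introduces a way to describe narrow networks and states the block theorem. Section~\ref{sec:main-prelim} constructs increasing piecewise linear approximations, and Section~\ref{sec:main-argument} combines the two.

\subsection{Proof strategy}\label{sec:main-strategy}

A \emph{program} acts on $w$ registers, each of which holds a function on $X$. Initially they hold $(\x,0,\ldots,0)$. An \emph{instruction} replaces one register $r$ by $\max\{a,b\}$ or $\min\{a,b\}$, where $a$ and $b$ are affine functions of the registers and $b$ does not involve $r$. Any affine map of $\R^w$ may be applied before or after an instruction and is counted as part of it.

\begin{lemma}\label{lem:program}
For every program on $w$ registers, there are layers of width $w$ such that, for all $k$, the register contents after $k$ instructions are an affine function of $F_k$.
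\end{lemma}

\begin{proof}
We argue by induction on $k$. Each register $r'\ne r$ is bounded on $X$, so it can be carried by the neuron $\sigma(r'+B)=r'+B$ with $B$ large. The remaining neuron is $\sigma(a-b)$ or $\sigma(b-a)$. Now use $\max\{a,b\}=b+\sigma(a-b)$ and $\min\{a,b\}=b-\sigma(b-a)$.
\end{proof}

We give every vector in $\R^d$ an additional coordinate with index $0$ and value $0$. Define
\begin{equation}\label{eq:hat}
\phi(\bu)=\sigma\Bigl(1-\max_{0\le i<l\le d}|u_i-u_l|\Bigr),\qquad
\phi_{j,\bv}(\x)=\phi\bigl(2^j(\x-\bv)\bigr)
\end{equation}
for $j\in\N$ and $\bv\in\mathcal N_j=2^{-j}\Z^d\cap X$. The hyperplanes $x_i-x_l\in2^{-j}\Z$, $0\le i<l\le d$, cut $X$ into simplices. The functions $\phi_{j,\bv}$ are the nodal basis of the space $V_j$ of continuous functions that are affine on these simplices \cite[Section~4.2]{Y18}. In particular, they sum to one, and $V_{j-1}\subseteq V_j$. The support of $\phi_{j,\bv}$ lies in the box
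\[
B_{j,\bv}=\{\x\in X:\|\x-\bv\|_\infty\le6\cdot2^{-j}\}.
\]
A nonempty set $S\subseteq\mathcal N_j$ is \emph{sparse} if the vectors $2^j\bv$, $\bv\in S$, are congruent modulo $16$. We then write $\phi_S=\sum_{\bv\in S}\phi_{j,\bv}$.

The proof has two parts. We show that passing from resolution $2^{1-j}$ to $2^{-j}$ requires only a bounded number of functions $\phi_S$. We then compute each of them in $O(2^{jd/2})$ grades by the following theorem, whose proof is given in Section~\ref{sec:block}.

\begin{theorem}\label{thm:block}
Let $j\ge1$ and let $S\subseteq\mathcal N_j$ be sparse. Let $w=d+2$ if $d\ge2$, and $w=4$ if $d=1$. There is a program on $w$ registers, with at most $C_0d^2\,2^{(j+1)d/2}$ instructions, that behaves as follows whenever its first $d$ registers initially hold $\x$.
\begin{enumerate}
\item At the end, the first $d$ registers hold $\x$ and the last register $z$ holds $\phi_S$.
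\item After each instruction, $z$ holds either its initial content or a nonnegative function that is not identically zero and vanishes outside $\bigcup_{\bv\in S}B_{j,\bv}$.
\end{enumerate}
For $d=1$, there is also a program on three registers, with the same length bound, that starts and ends with $x$ in the first register and holds $\phi_S$ in a register after some instruction.
\end{theorem}

\subsection{Preliminaries}\label{sec:main-prelim}

Fix positive numbers $\delta_0,\delta_1,\ldots$ with $\delta_{j-1}\in\{\delta_j,2\delta_j\}$.

\begin{definition}
Let $G\in C(X)$ be nonnegative. A function $g=\sum_{\bv\in\mathcal N_j}c_{\bv}\phi_{j,\bv}$ is a \emph{level-$j$ minorant} of $G$ if
\begin{equation}\label{eq:minorant}
c_{\bv}\in\delta_j\N,\qquad
c_{\bv}<\min_{B_{j,\bv}}G\ \text{ whenever }c_{\bv}>0,\qquad
G-g\le2\delta_j.
\end{equation}
\end{definition}

Since the hats sum to one, a minorant satisfies $0\le g\le G$, and $g<G$ wherever $G>0$.

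\begin{lemma}\label{lem:refine}
Let $g$ be a level-$(j-1)$ minorant of $G$, and suppose that $\omega_G(12\sqrt d\,2^{-j})\le\delta_j$. Then $G$ has a level-$j$ minorant of the form
\[
g'=g+\frac{\delta_j}{2}\sum_{S\in\mathcal S}\phi_S,
\]
where $\mathcal S$ is a list of at most $8\cdot16^d$ sparse subsets of $\mathcal N_j$, possibly with repetitions. Each node $\bv$ occurs in at most eight members of the list, and $G>0$ on $B_{j,\bv}$ if it occurs at all.
\end{lemma}

\begin{proof}
Let $c'_{\bv}$ be the largest element of $\delta_j\N$ that is either zero or less than $\min_{B_{j,\bv}}G$, and put $g'=\sum_{\bv}c'_{\bv}\phi_{j,\bv}$. The oscillation of $G$ on $B_{j,\bv}$ is at most $\delta_j$, so $G-c'_{\bv}\le2\delta_j$ there. Hence $g'$ is a level-$j$ minorant.

Fix $\bv\in\mathcal N_j$. Let $\bm e\in\{0,1\}^d$ be congruent to $2^j\bv$ modulo $2$, and set $\bv^\pm=\bv\pm2^{-j}\bm e\in\mathcal N_{j-1}$. The segment joining these two nodes crosses no hyperplane of level $j-1$. Thus $g(\bv)=(c_{\bv^+}+c_{\bv^-})/2$, where $c_{\bv^\pm}$ are the coefficients of $g$. Since $c_{\bv^\pm}\in\delta_j\N$ and $B_{j,\bv}\subseteq B_{j-1,\bv^\pm}$, the maximality of $c'_{\bv}$ gives $c_{\bv^\pm}\le c'_{\bv}$. Therefore
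\[
0\le c'_{\bv}-g(\bv)\le G(\bv)-g(\bv)\le2\delta_{j-1}\le4\delta_j,
\]
and $c'_{\bv}-g(\bv)=r_{\bv}\delta_j/2$ for some $r_{\bv}\in\{0,\ldots,8\}$. As $g'-g\in V_j$, it equals $\frac{\delta_j}2\sum_{\bv}r_{\bv}\phi_{j,\bv}$. To obtain $\mathcal S$, split each of the sets $\{\bv:r_{\bv}\ge s\}$, $s=1,\ldots,8$, according to $2^j\bv$ modulo $16$. Finally, $r_{\bv}\ge1$ implies $c'_{\bv}>0$, and hence $G>0$ on $B_{j,\bv}$.
\end{proof}

\subsection{Main argument}\label{sec:main-argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A constant target is reproduced by the first grade, so let $f$ be nonconstant and write $\omega=\omega_f$. Let $c_0$ be the point of the interval $f(X)$ nearest to zero, and put $f_0=f-c_0$. Then $|f_0|\le|f|$ and $\|f_0\|_\infty\le\omega(\sqrt d)$. With $\kappa=\omega(\sqrt d)/(2\sqrt d)>0$, we have
\begin{equation}\label{eq:kappa}
\omega(t)\ge\kappa t\qquad\text{for }0\le t\le\sqrt d.
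\end{equation}
Let $\delta_j$ be the least integer power of $2$ with $\delta_j\ge2\omega(12\sqrt d\,2^{-j})$. Then $\delta_{j-1}\in\{\delta_j,2\delta_j\}$ and $\delta_j\to0$.

\medskip
\noindent\textbf{Stage I: Construction of the scheme.}
A \emph{probe of sign} $\iota\in\{+,-\}$ is a nonnegative Lipschitz function, not identically zero, whose closed support lies in $\{\iota f_0>0\}$. Choose $\bm a\in X$ and $\rho>0$ so that $\sigma(\rho-\|\x-\bm a\|_1)$ is a probe. Using $|s|=2\sigma(s)-s$ and a spare register, the first $d$ instructions accumulate $\|\x-\bm a\|_1$ in $z$. Instruction $d+1$ replaces $z$ by $\sigma(\rho-z)$. We set $h_1=c_0$, and $h_k=0$ for $2\le k\le d$.

We maintain functions $G_\pm$ and $g_\pm$, initially $G_\pm=f_0^\pm$ and $g_\pm=0$, with three invariants:
\begin{enumerate}[label=(I\arabic*)]
\item $G_\pm\ge0$ and $\{G_\pm>0\}=\{\pm f_0>0\}$;
\item $f_0^\pm-G_\pm$ has Lipschitz constant at most $\kappa$;
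\item $g_\pm$ is a minorant of $G_\pm$ at the current level.
\end{enumerate}
They hold initially, at level $0$. By \eqref{eq:kappa}, (I2) implies $\omega_{G_\pm}\le2\omega$.

At level $j\ge1$, apply Lemma~\ref{lem:refine} for both signs and replace $g_\pm$ by the new minorants. Then run the program of Theorem~\ref{thm:block} for each set in the two resulting lists. By that theorem and (I1), the register $z$ holds a probe $z_k$, of some sign $\iota_k$, after every instruction $k\ge d+1$.

At each such grade, replace $G_{\iota_k}$ by $G_{\iota_k}-\eta_kz_k$, where $\eta_k>0$ is small enough to preserve the invariants. This is possible for (I1) because $G_{\iota_k}$ has a positive minimum on the support of $z_k$. For (I2), it is enough that $\eta_kz_k$ have Lipschitz constant at most $2^{-k}\kappa$. For (I3), only finitely many strict inequalities in \eqref{eq:minorant} have to be preserved. Define
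\[
h_k=\begin{cases}
\iota_k(\eta_k+\delta_j/2)\,z_k&\text{if instruction $k$ ends the program of a set $S$ of level $j$},\\
\iota_k\eta_kz_k&\text{otherwise}.
\end{cases}
\]
In the first case $z_k=\phi_S$. By Lemma~\ref{lem:program}, each $h_k$ is an affine function of $F_k$.

\medskip
\noindent\textbf{Stage II: Monotonicity.}
Let $P_k^\pm$ be the sum of $|h_\ell|$ over $d<\ell\le k$ with $\iota_\ell=\pm$. Then $R_k=f_0-P_k^++P_k^-$ for $k\ge1$. Let $k_j$ be the number of grades used when level $j$ is complete, with $k_0=d+1$. At that moment,
\begin{equation}\label{eq:level}
f_0^\pm-P_{k_j}^\pm=G_\pm-g_\pm\in[0,2\delta_j],
\end{equation}
and this function is positive on $\{\pm f_0>0\}$. Since $f_0\not\equiv0$ and $\delta_j\to0$, the sequence $k_j$ cannot be eventually constant. Thus the scheme is infinite, and $P_k^\pm$ increases uniformly to $f_0^\pm$. It follows that
\[
|R_k|=(f_0^+-P_k^+)+(f_0^--P_k^-)\qquad\text{for }k\ge1,
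\]
where at each point at most one of the two terms is nonzero. Together with $|R_1|=|f_0|\le|f|$, this proves (i). For $k\ge d$, the difference $|R_k|-|R_{k+1}|=|h_{k+1}|$ is continuous and not identically zero, which proves (iii).

\medskip
\noindent\textbf{Stage III: The rate.}
For a sufficiently large absolute constant $C_1$,
\[
k_j\le d+1+\sum_{i=1}^j16^{d+1}C_0d^2\,2^{(i+1)d/2}\le(C_12^j)^{d/2}.
\]
Given $k\ge1$, take the least $j\ge0$ with $k<(C_12^{j+1})^{d/2}$. If $j\ge1$, then $k\ge k_j$, and \eqref{eq:level} gives $\|R_k\|_\infty\le2\delta_j$. If $j=0$, the same bound follows from $\|f_0\|_\infty\le2\delta_0$. Hence
\[
\|R_k\|_\infty\le8\,\omega(12\sqrt d\,2^{-j})
\le8\lceil24C_1\rceil\,\omega(\sqrt d\,k^{-2/d}),
\]
which is (ii).

It remains to treat the two variants. Both $\x$ and $\|\x-\bm a\|_1$ are affine functions of the $2d$ neurons $\sigma(\pm(x_i-a_i))$. One layer of this width can therefore replace the first $d$ layers. The new $k$th residual is the old $R_{k+d-1}$, so (i) and (ii) persist and (iii) holds for all $k\ge1$.

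For $d=1$ and width $3$, keep $h_1=c_0$, omit the probes, and leave $G_\pm=f_0^\pm$ unchanged. For each set $S$, run the three-register program. Output $\pm\delta_j\phi_S/2$ at one grade where $\phi_S$ is available, and zero at the others. The proofs of (i) and (ii) are the same.
\end{proof}

\section{Proof of Theorem~\ref{thm:block}}\label{sec:block}

We outline the construction in Section~\ref{sec:block-strategy}, build an invertible lookup map in Section~\ref{sec:block-prelim}, and assemble the program in Section~\ref{sec:block-argument}.

\subsection{Proof strategy}\label{sec:block-strategy}

For $d\ge2$, the program has three steps, with $K$ of order $2^{jd/2}$.
\begin{enumerate}[label=\emph{Step \arabic*:},leftmargin=4.5em]
\item A homeomorphism of $\R^d$ moves the nodes of $S$ to positions in a planar $K\times K$ array, and keeps the whole domain away from the unused positions.
\item A bump is placed at every position in the occupied rows, at a cost of two instructions per row. Only the bumps belonging to $S$ are visible on the domain.
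\item The homeomorphism is undone, and the bumps are trimmed to hats.
\end{enumerate}
For $d=1$, the same lookup map is used to push unwanted hats slightly below zero.

\subsection{Preliminaries}\label{sec:block-prelim}

For an integer vector $\m$, the \emph{cell} $Q(\m)$ is the closed axis-parallel cube with center $\m$ and side $2/3$. For $\tau\in\Z$, let
\[
\theta_\tau(s)=\sigma\bigl(3(s-\tau)+2\bigr)-\sigma\bigl(3(s-\tau)+1\bigr)\in[0,1].
\]
If $m\in\Z$ and $|s-m|\le1/3$, then $\theta_\tau(s)$ equals $1$ for $m\ge\tau$ and $0$ for $m<\tau$.

A \emph{shear} is a map $y_i\leftarrow y_i+c\,\theta_\tau(y_l)$ with $i\ne l$, the other coordinates being fixed. It is a bi-Lipschitz homeomorphism, and its inverse is the shear with coefficient $-c$. It takes two instructions and one spare register. If $c\in\Z$, it translates each cell onto a cell. To understand a composition of such integer shears on cells, it is therefore enough to follow their centers. On centers, integer shears can add to one coordinate any integer step function of another that vanishes far to the left, using one shear per jump.

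\begin{lemma}[Invertible lookup]\label{lem:lookup}
Let $K\ge1$ be an integer and $J\subseteq\{0,\ldots,K^2-1\}$. There are $L\ge1$ and maps $\Lambda_c:\R^2\to\R^2$, $c\in\R$, each composed of $22K+1$ shears, such that
\[
\Lambda_c^{-1}=\Lambda_{-c}\qquad\text{and}\qquad
\|\Lambda_c(\y)-\y\|_2\le L|c|\quad\text{for all }\y\in\R^2.
\]
Moreover, for integers $0\le I<K^2$ and $\y\in Q(I,0)$:
\begin{enumerate}
\item if $I\in J$, then $\Lambda_c(\y)=\y$;
\item if $I\notin J$, then $\|\Lambda_c(\y)-\y\|_2\ge|c|/L$, and $\Lambda_c(\y)=\y+(0,c)$ whenever $\y+(0,c)\in Q(I,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct a composition $H$ of integer shears, following the $K^2$ centers $(p,q)$ that start at $(I,0)$. Write $I=iK+l$ with $0\le i,l<K$, and set
\[
a_i=3^{K+i}+\sum_{0\le l'<K,\ iK+l'\in J}3^{l'}.
\]
Then $a_0<a_1<\cdots<a_{K-1}$. Using $K$, $K-1$, and $K$ shears respectively, we perform
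\[
(iK+l,0)\longmapsto(iK+l,a_i)\longmapsto(l,a_i)\longmapsto(l,a_i+3^l).
\]
The number $a_i+3^l$ is less than $3^{2K}$, and it has a ternary digit $2$ exactly when $I\in J$.

The operation ``if $q\ge\tau$, subtract $b$ from $q$'' can be carried out on all the centers by two shears. Indeed, their first coordinates are nonnegative. Choose an integer $T$ larger than all of them, and apply
\[
p\leftarrow p+T\theta_\tau(q),\qquad q\leftarrow q-b\,\theta_T(p).
\]
The first coordinates remain nonnegative. For $r=2K-1,\ldots,0$, perform two such operations:
\[
\text{if }q\ge2\cdot3^r,\text{ subtract }3^{2K};\qquad\text{then, if }q\ge3^r,\text{ subtract }3^r.
\]
These remove the ternary digits from the top down until a digit $2$ is met. At that point $q$ becomes negative and never changes again. Thus, at the end, $q<0$ if $I\in J$ and $q=0$ otherwise. Finally, apply $p\leftarrow p+T_*\theta_0(q)$, with an integer $T_*$ larger than all current first coordinates. The resulting map $H$ consists of $11K$ shears. It translates $Q(I,0)$ onto a cell whose center satisfies $p\ge T_*$ exactly when $I\notin J$.

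Let $W_c(p,q)=(p,q+c\,\theta_{T_*}(p))$ and $\Lambda_c=H^{-1}\circ W_c\circ H$. Let $L\ge1$ be a Lipschitz constant for both $H$ and $H^{-1}$. The formula for the inverse, the upper bound, and (i) are immediate. In case (ii), we have $H(\Lambda_c(\y))=H(\y)+(0,c)$. This gives the lower bound. It also gives the last assertion, because $H$ is injective and is a translation on $Q(I,0)$.
\end{proof}

We also need sawtooth functions. Let $s$ be an affine function of the registers other than $t$, and let $a\le b$ be integers. Start with $t\leftarrow\max\{s-a,a-s\}$ and apply
\begin{equation}\label{eq:saw}
t\leftarrow\min\{t,r-s\},\qquad t\leftarrow\max\{t,s-r\}\qquad\text{for }r=a+1,\ldots,b.
\end{equation}
Considering $s\le r$ and $s\ge r$ separately shows that $t=\dist(s,\{a,\ldots,r\})$ after round $r$. Hence $\dist(s,\{a,\ldots,b\})$ costs $2(b-a)+1$ instructions and alters only $t$.

\subsection{Main argument}\label{sec:block-argument}

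\begin{proof}[Proof of Theorem~\ref{thm:block}]
Put $n=2^j\ge2$ and $K=\lceil(n+1)^{d/2}\rceil\le2\cdot2^{(j+1)d/2}$. Let $\bm a\in\{0,\ldots,15\}^d$ be the common residue of the vectors $n\bv$, $\bv\in S$. We work with the variable
\[
\bu=\frac{n\x-\bm a}{16}+(1,\ldots,1)\in[0,n]^d.
\]
Passing between $\x$ and $\bu$ is an affine map and costs nothing. The set $S$ becomes a set $M\subseteq\{0,\ldots,n\}^d$, and $\phi_S(\x)=\sum_{\m\in M}\phi(16(\bu-\m))$. If $\m\in M$ corresponds to $\bv$, then $\bu\in Q(\m)$ implies $\x\in B_{j,\bv}$, because $16/3<6$. Define
\[
\mu(\bu)=1-16\max_{0\le i<l\le d}\dist(u_i-u_l,\Z).
\]
For every $\m\in\Z^d$,
\begin{equation}\label{eq:periodic}
\sigma(\mu(\bu))=\phi(16(\bu-\m))\qquad\text{for }\bu\in Q(\m).
\end{equation}
Indeed, both sides vanish unless $\|\bu-\m\|_\infty\le1/16$, and in that case $m_i-m_l$ is the integer nearest to $u_i-u_l$. Set $I(\m)=\sum_{l=1}^dm_l(n+1)^{l-1}<K^2$, and apply Lemma~\ref{lem:lookup} with $J=I(M)$.

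\medskip
\noindent\textbf{Case 1: $d\ge2$.}
The registers are $(\y,t,z)$, with $\y=\bu$ initially. Note that $n\le K$.

\smallskip
\noindent\emph{Step 1: Placement.}
Let $\Gamma_1$ be the composition, for $l=2,\ldots,d$, of the updates
\[
y_1\leftarrow y_1+b_l\sum_{\tau=1}^n\theta_\tau(y_l),\qquad
y_l\leftarrow y_l-\sum_{\tau=1}^n\theta_{\tau b_l}(y_1),\qquad\text{where }b_l=(n+1)^{l-1}.
\]
For a center $\m\in\{0,\ldots,n\}^d$, we have $0\le y_1<b_l$ before round $l$. The first update adds $b_lm_l$, and the second then sets $y_l$ to zero. Hence $\Gamma_1$ translates $Q(\m)$ onto $Q(I(\m),0,\ldots,0)$. Similarly, the map $\Gamma_2$ given by
\[
y_2\leftarrow y_2+\sum_{\tau=1}^{K-1}\theta_{\tau K}(y_1),\qquad
y_1\leftarrow y_1-K\sum_{\tau=1}^{K-1}\theta_\tau(y_2)
\]
translates $Q(iK+l,0,\ldots,0)$ onto $Q_{l,i}:=Q(l,i,0,\ldots,0)$ for $0\le i,l<K$.

Let $\Lambda_c$ act on the first two coordinates. By Lemma~\ref{lem:lookup}(ii), we can choose $c$ so large that $\Lambda_c(Q(I,0,\ldots,0))$ misses the compact set $\Gamma_1([0,n]^d)$ for all $I\in\{0,\ldots,K^2-1\}\setminus J$. Then $\Gamma=\Gamma_2\circ\Lambda_{-c}\circ\Gamma_1$ has two properties:
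\begin{enumerate}[label=(P\arabic*)]
\item if $iK+l=I(\m)$ with $\m\in M$, then $\Gamma$ translates $Q(\m)$ onto $Q_{l,i}$;
\item if $iK+l\notin J$, then $Q_{l,i}$ is disjoint from $\Gamma([0,n]^d)$.
\end{enumerate}
Apply $\Gamma$ to $\y$, using $t$ as the spare register. This takes $O(dK)$ instructions and leaves $z$ unchanged.

\smallskip
\noindent\emph{Step 2: Rows of bumps.}
By \eqref{eq:saw}, $O(K+d)$ instructions put into $t$ the function
\[
D(\y)=\max\bigl\{\dist(y_1,\{0,\ldots,K-1\}),|y_3|,\ldots,|y_d|\bigr\}.
\]
Run, in increasing order, through those $i$ for which $iK+l\in J$ for some $0\le l<K$. For each of them, perform
\[
t\leftarrow\max\{t,2(i-y_2)\},\qquad
z\leftarrow\max\{z,\,4-24(t+y_2-i)\},
\]
except that for the first such $i$, the $z$ on the right is replaced by $0$.

Write $s=y_2-i$. Since the indices increase, the first instruction leaves $t=\max\{D,-2s\}$. The new function entering the second maximum is therefore
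\[
\beta_i(\y)=4-24\max\{D(\y)+s,\,-s\}.
\]
If $\beta_i(\y)>0$, then $|s|<1/6$ and $D(\y)<1/3$, so $\y\in Q_{l,i}$ for some $0\le l<K$. If $\y$ is within $1/16$ of the center of such a cell in the maximum norm, then $\beta_i(\y)\ge4-24/8=1$.

By (P1), (P2), and the injectivity of $\Gamma$, every new content of $z$ vanishes unless $\bu\in\bigcup_{\m\in M}Q(\m)$. It is nonnegative, and it is at least $1$ at some node of $S$. After the last row, $z\ge1$ whenever $\|\bu-\m\|_\infty\le1/16$ for some $\m\in M$.

\smallskip
\noindent\emph{Step 3: Trimming.}
Apply $\Gamma^{-1}$, again with $t$ as the spare register, so that $\y=\bu$. For each pair $0\le i<l\le d$, use \eqref{eq:saw} to compute
\[
t=\dist(u_i-u_l,\{-n,\ldots,n\})=\dist(u_i-u_l,\Z),
\]
and then perform $t\leftarrow\sigma(1-16t)$ and $z\leftarrow\min\{z,t\}$. These updates keep $z$ nonnegative, do not enlarge its support, and leave it equal to $1$ at the nodes of $S$. Their total effect is to replace $z$ by $\min\{z,\sigma(\mu)\}$. By \eqref{eq:periodic} and Step~2, this is $\phi_S$. The three steps use $O(d^2K)$ instructions, with an absolute implied constant.

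\medskip
\noindent\textbf{Case 2: $d=1$.}
We first use three registers $(y_1,y_2,t)$, with $y_1=u$. Copying $y_2$ into $t$ allows one instruction to replace $y_2$ by the minimum of any two affine functions of $y_2$. Start from $y_2=u\in[0,2^j]$ and apply $y_2\leftarrow\min\{y_2,2^r-y_2\}$ for $r=j,\ldots,0$. Each fold preserves the distance to $\Z$ and halves the range, so the result is $\dist(u,\Z)$. Put $\varepsilon=1/(28L)$. Since $-7\le\mu\le1$, one more instruction gives
\[
y_2=\min\{\varepsilon\mu(u),\,\mu(u)/28\}\in[-\tfrac14,\varepsilon],\qquad
\sigma(y_2)=\varepsilon\,\sigma(\mu(u)).
\]
Now apply $\Lambda_{-\varepsilon}$ to $(y_1,y_2)$.

Suppose that $|u-I|\le1/3$ for an integer $I$, necessarily in $\{0,\ldots,n\}$. Both $(u,y_2)$ and $(u,y_2-\varepsilon)$ lie in $Q(I,0)$. By Lemma~\ref{lem:lookup}, the second coordinate is unchanged if $I\in J$, and becomes $y_2-\varepsilon\le0$ otherwise. If instead $\dist(u,\Z)>1/3$, then $y_2<-1/7$. It moves by at most $L\varepsilon=1/28$ and so stays negative.

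In every case, \eqref{eq:periodic} shows that the next instruction $t\leftarrow\sigma(y_2/\varepsilon)$ produces $\phi_S$. Applying $\Lambda_\varepsilon$ afterwards restores $y_1=u$. This is the three-register program, and it has $O(j+K)=O(K)$ instructions. With a fourth register $z$, we copy $t$ into $z$ at the moment when $t=\phi_S$, and leave $z$ unchanged at all other times.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

Section~\ref{sec:sharp-strategy} states a counting theorem for schemes of width $d+1$. Section~\ref{sec:sharp-prelim} provides three geometric lemmas, and Section~\ref{sec:sharp-argument} completes the proofs.

\subsection{Proof strategy}\label{sec:sharp-strategy}

Let
\[
P(\bu)=\prod_{l=1}^du_l^{2l-1}(1-u_l)^{2l}.
\]
Consider finitely or countably many closed axis-parallel cubes $Q_i\subseteq X$ with disjoint interiors. Let $T_i$ map $Q_i$ onto $[0,1]^d$ by a translation and a positive scaling, and let $c_i>0$ be distinct numbers. Define
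\begin{equation}\label{eq:target}
f=c_i\,P\circ T_i\ \text{ on }Q_i,\qquad f=0\ \text{ elsewhere}.
\end{equation}
A cube is \emph{reached at grade $k$} if $k$ is the least index for which $h_k$ does not vanish identically on it.

\begin{theorem}\label{thm:count}
Every monotone scheme of width $d+1$ for the target \eqref{eq:target} has the following properties.
\begin{enumerate}
\item At most $(2d+6)k$ cubes are reached in the first $k$ grades.
\item If one cube is reached at grade $k\ge2$ and another is reached later, then $h_{k-1}\equiv0$.
\end{enumerate}
\end{theorem}

The idea is that the feature image of a newly reached cube, together with the zero hyperplane of the output map, encloses a region of $\R^{d+1}$. Convergence prevents these images from overlapping, so the regions are independent modulo $2$. On the other hand, each neuron adds at most one region to the complement of the feature image.

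\subsection{Preliminaries}\label{sec:sharp-prelim}

Fix a scheme as in Theorem~\ref{thm:count}. By adding zero neurons and putting $F_0(\x)=(\x,0)$, we may regard every $\A_k$ as a map of $\R^{d+1}$ to itself. Since $f=0$ on $\partial Q_i$, monotonicity gives
\begin{equation}\label{eq:boundary}
h_k=0\ \text{ on }\partial Q_i\qquad\text{for all }i\text{ and }k.
\end{equation}

\begin{lemma}[No overlap]\label{lem:overlap}
Take finitely many of the cubes, none of them reached before grade $k$. Triangulate each so that $F_k$ is affine on every simplex. Then $F_k$ is injective on each $d$-simplex, and the images of two distinct $d$-simplices meet in a set of dimension less than $d$.
\end{lemma}

\begin{proof}
On these cubes, $f=R_{k-1}=\sum_{\ell\ge k}h_\ell$, and every term of the series is a function of $F_k$. Hence $F_k(\x)=F_k(\x')$ implies $f(\x)=f(\x')$ there.

Suppose that an affine bijection $\varphi$ of $\R^d$ maps a nonempty open subset of $Q_i$ into $Q_{i'}$, with $f\circ\varphi=f$ on that subset. We claim that $\varphi$ is the identity. With $\psi=T_{i'}\circ\varphi\circ T_i^{-1}$, we have the polynomial identity $c_iP=c_{i'}P\circ\psi$. The $2d$ linear factors of $P$ have distinct multiplicities. By unique factorization, $\psi_l$ is a multiple of $u_l$ and $1-\psi_l$ is a multiple of $1-u_l$. This forces $\psi_l=u_l$ for all $l$. Thus $c_i=c_{i'}$, so $i=i'$, and the claim follows.

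If $F_k$ were not injective on a $d$-simplex, a small translation along the kernel of its derivative would contradict the claim. If distinct $d$-simplices $\tau,\tau'$ had images with a $d$-dimensional intersection, the affine extension of $(F_k|_{\tau'})^{-1}\circ F_k|_\tau$ would contradict it, because $\tau$ and $\tau'$ have disjoint interiors.
\end{proof}

\begin{lemma}[Few regions]\label{lem:regions}
Let $E$ be a subset of a hyperplane in $\R^{d+1}$, and let $E'$ be its image under $r$ ReLU layers of width $d+1$. There are at most $(d+1)r+2$ open convex sets that are disjoint from $E'$ and have dense union in $\R^{d+1}$.
\end{lemma}

\begin{proof}
Start with the two open half-spaces of the hyperplane. Split each layer into an affine map and $d+1$ maps that apply $\sigma$ to a single coordinate. An invertible affine map transports the family of convex sets. After a singular affine map, the image lies in a hyperplane, and we start again with two sets. When $\sigma$ acts on coordinate $l$, the new image misses $\{y_l<0\}$ and agrees with the old image in $\{y_l>0\}$. We therefore intersect every set with $\{y_l>0\}$ and add the single set $\{y_l<0\}$.
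\end{proof}

\begin{lemma}[Independent parities]\label{lem:parity}
Let $\mathcal Q$ be a finite nonempty family of cubes reached at grade $k$, with union $U$. Then the zero set $Z$ of $\A_k^{\out}$ is a hyperplane. For each $Q\in\mathcal Q$, there is a locally constant function
\[
\chi_Q:\R^{d+1}\setminus(F_k(Q)\cup Z)\to\Z/2\Z
\]
that vanishes outside a bounded set. These functions are linearly independent over $\Z/2\Z$ on the open set $\Omega=\R^{d+1}\setminus(F_k(U)\cup Z)$.
\end{lemma}

\begin{proof}
Write $\lambda=\A_k^{\out}$. By \eqref{eq:boundary}, $\lambda$ takes both zero and nonzero values, so $Z$ is a hyperplane. Triangulate as in Lemma~\ref{lem:overlap}. Choose a vector $\bm e$ that is not parallel to the image of any $d$-simplex and satisfies $\lambda(\y+\bm e)=\lambda(\y)+1$. Define
\[
\Psi_Q(\x,s)=F_k(\x)-s\,h_k(\x)\bm e\qquad\text{for }(\x,s)\in Q\times[0,1].
\]
Then $\lambda(\Psi_Q(\x,s))=(1-s)h_k(\x)$. By \eqref{eq:boundary}, $\Psi_Q$ maps the boundary of $Q\times[0,1]$ into $F_k(Q)\cup Z$. Let $\chi_Q(\y)$ be the Brouwer degree of $\Psi_Q$ at $\y$, reduced modulo $2$. It is locally constant off $F_k(Q)\cup Z$ and vanishes off the compact image of $\Psi_Q$.

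Let $\mathcal Q'\subseteq\mathcal Q$ be nonempty. Pick a $d$-simplex $\tau$, in a cube of $\mathcal Q'$, on which $h_k\not\equiv0$. The projection of $F_k(\tau)\setminus Z$ along $\bm e$ has positive $d$-dimensional measure. The images of the lower-dimensional simplices, and the pairwise intersections in Lemma~\ref{lem:overlap}, project to null sets. Hence some line parallel to $\bm e$ avoids all these exceptional sets and passes through a point $\y_*\in F_k(\tau)\setminus Z$. This line meets $F_k(U)$ in finitely many points. Each of them has exactly one preimage in $U$, interior to a $d$-simplex.

Let $\y\in\Omega$ lie on the line. The equation $\Psi_Q(\x,s)=\y$, with $0<s<1$, is equivalent to
\[
F_k(\x)=\y+r\bm e,\qquad r\lambda(\y)>0,\qquad s=\frac{r}{\lambda(\y)+r}\qquad\text{for some }r\in\R.
\]
At each solution, the Jacobian of $\Psi_Q$ is $-h_k(\x)\det[DF_k(\x),\bm e]\ne0$. Thus $\chi_Q(\y)$ is the parity of the number of points of $F_k(Q)$ on the ray of the line that leads from $\y$ away from $Z$. As $\y$ passes through $\y_*$, exactly one of these counts changes, and it changes by one. Therefore $\sum_{Q\in\mathcal Q'}\chi_Q$ does not vanish identically on $\Omega$.
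\end{proof}

\subsection{Main argument}\label{sec:sharp-argument}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
(i) Let $\mathcal Q$ be a finite nonempty family of cubes reached at grade $k$, with union $U$. Let $j$ be the last earlier grade at which a cube was reached, or $j=0$ if there is none. Then $F_j(U)$ lies in a hyperplane. For $j=0$ this holds by definition. For $j\ge1$ it holds because $\A_j^{\out}$ is nonconstant and $h_j=0$ on $U$.

Apply Lemma~\ref{lem:regions} to $E=F_j(U)$ with $r=k-j$, and split each convex set along $Z$. We obtain at most $2((d+1)(k-j)+2)$ connected subsets of $\Omega$ with dense union. A locally constant function on $\Omega$ is determined by its value on each of these sets. By Lemma~\ref{lem:parity},
\[
|\mathcal Q|\le2\bigl((d+1)(k-j)+2\bigr)\le(2d+6)(k-j).
\]
Summing over the successive grades at which cubes are reached proves (i).

(ii) Let $Q$ be reached at grade $k$ and $Q'$ later, and suppose that $h_{k-1}\not\equiv0$. Since $h_{k-1}=0$ on $Q\cup Q'$, the set $F_{k-1}(Q\cup Q')$ lies in a hyperplane. Its image under $\A_k$ therefore lies in a hyperplane $\Pi$. Let $\Sigma$ be the union of $\Pi$ and the $d+1$ coordinate hyperplanes. Then
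\[
F_k(Q\cup Q')\subseteq\sigma(\Pi)\subseteq\Sigma.
\]
The set $F_k(Q')$ lies in $Z$ and contains a $d$-simplex by Lemma~\ref{lem:overlap}. Hence $Z$ is one of the hyperplanes of $\Sigma$. It follows that $\chi_Q$ is constant on each component of $\R^{d+1}\setminus\Sigma$. By Lemma~\ref{lem:parity}, it is zero on the unbounded components and nonzero on some bounded component $\Delta$.

A bounded component needs at least $d+2$ facets. So $\Delta$ is the open simplex whose vertices are the origin and the intersections of $\Pi$ with the $d+1$ axes, and it is the only bounded component. Thus $\chi_Q$ jumps across every facet of $\Delta$, and every facet not contained in $Z$ lies in the closed set $F_k(Q)$. Each vertex belongs to $d+1\ge2$ facets, so all vertices lie in $\sigma(\Pi)$. In particular, the intercepts $a_l$ of $\Pi$ are positive, and $\Pi=\{\sum_ly_l/a_l=1\}$. Every point of $\Pi$ then has a positive coordinate, so the origin is not in $\sigma(\Pi)$. This is a contradiction.
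\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Pad every layer to exactly $d$ neurons. If every $F_k$ is affine on $X$, so is every $\Phi_k$, and the limit cannot be $\|\x\|_2^2$. Otherwise, let $k$ be the first index for which $F_k$ is not affine. Then $F_k=\sigma\circ A$ with $A$ affine, and some coordinate of $A$ is negative on a nonempty open subset of $X$. In this subset, choose a nondegenerate segment along which the other $d-1$ coordinates of $A$ are constant. On the segment, $\Phi_{k-1}$ is affine and $h_\ell$ is constant for all $\ell\ge k$. Any pointwise limit of the approximants is therefore affine on the segment, whereas $\|\x\|_2^2$ is not.

(ii) By \eqref{eq:hat}, a single hat is the positive part of a minimum of $d(d+1)$ affine functions. It can be computed on the $d+1$ registers $(\x,z)$ with at most $d(d+1)+1$ instructions. Follow Section~\ref{sec:main-argument} with $h_1=c_0$, without probes, and with $G_\pm=f_0^\pm$ throughout. Compute the hats of each $\phi_S$ one at a time. Output $\pm\delta_j\phi_{j,\bv}/2$ when a hat is complete, and zero at all other grades. The sums of the positive and negative corrections again increase to $f_0^\pm$ and satisfy \eqref{eq:level}, so the scheme is monotone. Level $j$ uses at most $16(2^j+1)^d$ hats, whence $k_j\le(C_22^j)^d$. The calculation in Stage~III now gives the stated bound.

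(iii) Let $L_P\ge1$ be a Lipschitz constant of $P$ on $[0,1]^d$, and let $s_i$ be the side length of $Q_i$. In \eqref{eq:target}, choose distinct amplitudes with
\begin{equation}\label{eq:amplitudes}
\frac{s_i^\alpha}{4L_P}\le c_i\le\frac{s_i^\alpha}{2L_P}.
\end{equation}
Each bump, extended by zero, has modulus of continuity at most $c_i\min\{1,L_Pt/s_i\}\le t^\alpha/2$. At most two bumps contribute to a difference $f(\x)-f(\y)$, so $f\in\mathcal H^\alpha$. If $Q_i$ is not reached in the first $k$ grades, then
\begin{equation}\label{eq:unreached}
\|R_k\|_\infty\ge\frac{\|P\|_\infty}{4L_P}\,s_i^\alpha.
\end{equation}
Divide $X$ into $n^d$ equal cubes, with $n=\lfloor((2d+6)k)^{1/d}\rfloor+1$. By Theorem~\ref{thm:count}(i), one of them is not reached in the first $k$ grades, and \eqref{eq:unreached} proves (iii).

(iv) For $j\ge10$, the slab $\{\x\in X:1/(j+1)\le x_1\le1/j\}$ contains at least
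\[
\Bigl(\frac{2^j}{j(j+1)}-2\Bigr)2^{j(d-1)}\ge\frac{2^{jd}}{4j^2}
\]
dyadic cubes of side $2^{-j}$. Use all these cubes, for all $j\ge10$, with distinct amplitudes satisfying \eqref{eq:amplitudes}. Given $k$, take the least $j\ge10$ with $2^{jd}/(4j^2)>(2d+6)k$. Then $2^{jd}=O(k\log^2(k+1))$, with a constant depending only on $d$. Some cube of side $2^{-j}$ is not reached in the first $k$ grades, and \eqref{eq:unreached} gives the lower bound.

Since $R_k\to0$, every cube is eventually reached, but only finitely many are reached by any given grade. Hence the hypothesis of Theorem~\ref{thm:count}(ii) holds for infinitely many $k$, and infinitely many corrections vanish identically.

(v) We use the following theorem of Goldberg and Jerrum \cite{GJ}. If a family of sets has $m$ real parameters, and membership can be decided by one algorithm using at most $t$ arithmetic operations and comparisons, then its VC dimension is $O(mt)$. For fixed $d$ and $w$, the sets $\{\Phi_k>0\}$ thus have VC dimension at most $Bk^2$, where $B=B(d,w)\ge1$.

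Divide $X$ into $n^d$ equal cubes, with $n=\lfloor(Bk^2)^{1/d}\rfloor+1$, and let $\x_i$ maximize $P\circ T_i$ on $Q_i$. Some subset of the points $\x_i$ is not cut out by any set $\{\Phi_k>0\}$. Let $f=\pm n^{-\alpha}P\circ T_i/(2L_P)$ on $Q_i$, with the plus sign exactly when $\x_i$ is in that subset. As in (iii), $f\in\mathcal H^\alpha$. Every $\Phi_k$ has error at least $n^{-\alpha}\|P\|_\infty/(2L_P)$ at some $\x_i$, which proves (v).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the minimax rate of monotone multigrade ReLU approximation on H\"older classes at every fixed width. Width $d$ does not give convergence, width $d+1$ gives exactly $k^{-\alpha/d}$, and every width from $d+2$ on gives exactly $k^{-2\alpha/d}$. Thus, once two neurons are available beyond the input dimension, freezing earlier layers and forbidding any pointwise increase of the error cost nothing in the order of approximation. For $d\ge2$, width $d+2$ is also the least width at which every continuous target has a monotone scheme whose nonzero residuals eventually decrease strictly at every grade.

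Two endpoint questions are not settled here. We do not know whether the optimal rate and strict decrease can be combined at width $3$ when $d=1$. For $d\ge3$, we have not determined the smallest first layer that permits strict decrease from the second grade on. It would also be of interest to find the monotone rates for smoother targets, and to learn which of these rates can be approached by grade-wise training on data.

\end{document}
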